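\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\Err}{\mathcal E}
\newcommand{\sd}{\mathsf d}
\newcommand{\sm}{\mathsf m}
\newcommand{\cv}{\mathsf c}
\newcommand{\h}{\mathsf h}
\newcommand{\ff}{\mathsf f}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\near}[1]{\X_{#1}^{\rm near}}
\newcommand{\far}{\X^{\rm far}}

\title{Optimal separation for Gaussian Mixture Models with arbitrary unknown covariances via continuous sparse regularization}
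\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Beurling-LASSO (BLASSO) for a mixture of $s$ Gaussians in $\R^d$ whose order, weights, means and covariances are unknown. Giard, De Castro and Marteau proved that non-degenerate dual certificates exist when the covariances are diagonal and the squared separation is of order $\nu^2\ln(sd)+d\ln\nu$, where $\nu$ is the ratio of the largest to the smallest admissible standard deviation.

For the same estimator, we prove that a squared separation of order $\ln s$ is enough. The covariance matrices are arbitrary, and the condition involves neither $d$ nor $\nu$. This order is optimal among dimension-free conditions. The proof uses a new certificate, and the usual vanishing-derivatives construction cannot replace it: we show that its threshold is of exact order $(\nu/\ln\nu)\ln s$, with $\nu$ capped at $s^2$. We deduce uniform $n^{-1/2}$ rates for the weights, means and covariances, and an explicit sample size for exact sparsity above the second threshold.
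\end{abstract}

\section{Introduction}
Gaussian Mixture Models (GMMs) describe a population made of groups, each with its own position, size and orientation. Fitting them by maximum likelihood is a non-convex problem that takes the number of groups as an input. The Beurling-LASSO (BLASSO) \cite{dg,cfg,dp} avoids both difficulties by optimizing over measures on the parameter space. Its guarantees rest on \emph{dual certificates}, which are known to exist when the components are far enough apart. We determine how far apart they must be when the covariances are unknown and unrestricted.

\subsection{Continuous sparse regression with unknown covariances}
Write $\varphi_{t,\Sigma}$ for the density of $\mathcal N(t,\Sigma)$. The data are independent vectors $X_1,\dots,X_n\in\R^d$ with density
\[
f^0=\sum_{j=1}^s a_j\varphi_{t_j,\Sigma_j},\qquad a_j>0,\quad \sum_j a_j=1,\quad s\ge2 .
\]
Each component is encoded by a \emph{particle} $x_j$ in a search set $\X$. The BLASSO fits a nonnegative measure on $\X$ to the smoothed sample, with a total variation penalty. The \emph{separation} is $\Delta=\min_{i\ne j}\sd(x_i,x_j)$, where $e^{-\sd^2/2}$ is the $L^2$ correlation of two smoothed components. Section~\ref{s:model} gives the definitions.

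\subsection{Related works}
\paragraph{Known covariances}
Certificates obtained by interpolating with a kernel and its derivatives go back to \cite{cfg}. Their role in support recovery was identified in \cite{dp}, and a general construction based on the Fisher--Rao metric is given in \cite{pkp}. Location mixtures are treated in \cite{supermix}, where translation invariance allows small separations. Outside the BLASSO literature, $\sqrt{\ln s}$ is the separation at which the means of spherical mixtures become learnable from polynomially many samples \cite{rv}.

\paragraph{Unknown covariances}
Poon and Peyr\'e \cite{pp} observed numerically that the limiting certificate of two merging univariate Gaussians can be degenerate. The closest work to ours is that of Giard, De Castro and Marteau \cite{gdm}, who introduced the estimator and the semi-distance used here. They consider diagonal covariances, standard deviations in $[u_{\min},u_{\max}]$ and a smoothing parameter $\tau\le u_{\min}$. Their main result \cite[Theorem 5.1]{gdm} provides certificates under a condition that requires at least
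\begin{equation}\label{e:gdm}
\Delta\ge 4\,\frac{u_{\max}}{u_{\min}}\sqrt{11.9+3\ln(d+6.62)+\ln(s-1)}+\sqrt{2d\ln\frac{u_{\max}}{u_{\min}}}\,.
\end{equation}
Non-diagonal covariances are left as an open problem in \cite[Section 7]{gdm}. The algorithmic sequel \cite{gddm} also works with diagonal covariances. Separation-dependent minimax rates for full covariances were recently obtained in \cite{nlrh}, by a moment method, for fixed $s$ and $d$ and compact parameter sets.

\paragraph{Positioning}
We keep the estimator of \cite{gdm} and change the certificate. In contrast with \cite{nlrh}, we are interested in separated components and in bounds that are uniform in $s$, $d$ and the covariances.

\subsection{Contributions}
Our results rest on three arguments.
\begin{itemize}
\item Near a particle, Gaussian hypercontractivity replaces the Taylor expansions along geodesics of \cite{pkp,gdm}. This handles full covariances with dimension-free constants.
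\item A Gaussian that correlates with two separated particles is elongated in a direction that lies close to a short list. Negative bumps placed in these directions remove the dependence on the range of the variances.
\item Explicit configurations give matching lower bounds on the separation.
\end{itemize}

\begin{theorem}[Separation thresholds, informal result]
Non-degenerate certificates exist on the set of all Gaussians as soon as $\Delta\ge C\sqrt{\ln s}$, with $C$ absolute. They may fail to exist at $\Delta\ge c\sqrt{\ln s}$, even for diagonal covariances of comparable sizes. When the scales differ by a large factor $\nu\le s^2$, the dimension-free threshold of the vanishing-derivatives construction is $\Delta^2\asymp(\nu/\ln\nu)\ln s$.
\end{theorem}

\begin{theorem}[Recovery guarantees, informal result]
If $\Delta\ge C\sqrt{\ln s}$, merging the nearby mass of any approximate BLASSO solution recovers $s$, and estimates the weights, means and covariances at the rate $n^{-1/2}$.
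\end{theorem}

\paragraph{Comparison with the state of the art}
Condition \eqref{e:gdm} grows linearly with $u_{\max}/u_{\min}$, and like $\sqrt d$ for any fixed ratio larger than one. Both dependences disappear in part 1 of Theorem~\ref{t:main}. The price is a larger norm for the global certificate, and we show that some increase is unavoidable. Part 2 keeps the norm bounds of \cite{gdm}, for full covariances, under a condition strictly weaker than \eqref{e:gdm}. For the weights, \cite{gdm} obtains the uniform rate $n^{-1/6}$, and a nearly parametric rate with constants that depend on the mixture in an unspecified way. Our rate $n^{-1/2}$ has an explicit dependence on the mixture.

\paragraph{Outline}
Section~\ref{s:model} defines the estimator. Section~\ref{s:est} derives error bounds from a certificate. Section~\ref{s:cert} constructs the certificates and shows that the conditions are optimal. Section~\ref{s:sparse} treats exact sparsity and Section~\ref{s:disc} lists open problems. The proofs are in the appendix. The letters $C,c$ denote positive absolute constants that may change from line to line.

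\section{Statistical modeling}\label{s:model}
\subsection{Model and estimator}
Let $\G$ be the set of pairs $x=(t,S)$ with $t\in\R^d$ and $S$ positive definite. Fix any $\tau>0$. The $j$th component is encoded by $x_j=(t_j,S_j)$ with $S_j=\Sigma_j+\frac{\tau^2}2I$. We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and inner product of $L^2(\R^d)$, and set
\[
W(x)=\|\varphi_x\|=\det(4\pi S)^{-1/4},\qquad \psi_x=\frac{\varphi_x}{W(x)},\qquad \psi_j=\psi_{x_j},\qquad \Psi\mu=\int\psi_x\,d\mu(x).
\]
The target is $\mu^0_\omega=\sum_j\omega_j\delta_{x_j}$, where $\omega_j=a_jW(x_j)$. We put $\omega_{\min}=\min_j\omega_j$. The observation and the noise are
\[
y_n=\frac1n\sum_{i=1}^n\varphi_{X_i,\tau^2I/2},\qquad \Gamma_n=y_n-\Psi\mu^0_\omega .
\]
The search set $\X\subset\G$ always contains the particles, and is compact whenever an estimator is considered. The BLASSO is
\begin{equation}\label{e:P}
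\min_{\mu\in\mathcal M(\X)^+}J_W(\mu),\qquad J_W(\mu)=\tfrac12\|y_n-\Psi\mu\|^2+\kappa\|\mu\|_{\rm TV},\tag{$\mathcal P_\kappa$}
\end{equation}
where $\mathcal M(\X)^+$ is the set of finite nonnegative measures. This is the program of \cite{gdm}: convolution with $\varphi_{0,\tau^2I/2}$ is a unitary map from $L^2$ onto the Gaussian RKHS used there, and it sends $y_n$ and $\psi_x$ to their observation and features.

\subsection{Kernel and semi-distance}
For positive definite $A$, let $|v|_A^2=v^TA^{-1}v$. A Gaussian integral gives
\[
K(x,x'):=\ip{\psi_x}{\psi_{x'}}=e^{-\sd(x,x')^2/2},\qquad \sd^2=\sm^2+\cv^2,
\]
with
\begin{equation}\label{e:mc}
\sm(x,x')^2=|t-t'|^2_{S+S'}=\min_z\big(|z-t|_S^2+|z-t'|_{S'}^2\big),\qquad
\cv(x,x')^2=\sum_{l=1}^d\ln\frac{1+\lambda_l}{2\sqrt{\lambda_l}},
\end{equation}
where the $\lambda_l$ are the eigenvalues of $S^{-1}S'$. For diagonal matrices, $\sd$ is the semi-distance of \cite{gdm}. Note that $\|\psi_x-\psi_{x'}\|^2=2(1-K)\le\sd^2$.

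Invertible affine maps of $\R^d$ act unitarily on $L^2$ and preserve $\sm$ and $\cv$. We may therefore \emph{whiten} any one point of $\G$, that is, assume it equals $(0,I)$. The \emph{scale ratio} of $\X$ is the smallest $\nu\in[1,\infty]$ such that $S\preceq\nu^2S'$ for all points of $\X$. In the setting of \cite{gdm}, $\nu\le u_{\max}/u_{\min}$.

\section{Estimation guarantees}\label{s:est}
\subsection{Non-degenerate dual certificates}
Let $\near j(r)=\{x\in\X:\sd(x,x_j)\le r\}$ and $\far(r)=\X\setminus\bigcup_j\near j(r)$. When the radius is omitted, it is $r_0=1/100$. We measure the distance to the particles by
\[
\h(x)=1-\max_jK(x,x_j).
\]

\begin{definition}[Non-degenerate certificates]\label{d:cert}
Let $p,p_j\in L^2$. The function $\eta(x)=\ip p{\psi_x}$ is a \emph{global certificate} on $\X$ if
\[
\eta(x_j)=1\ \text{ for all }j,\qquad \eta\le1-0.9\,\h\ \text{ on }\X .
\]
The function $\eta_j(x)=\ip{p_j}{\psi_x}$ is a \emph{local certificate} for $x_j$ if
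\[
|\eta_j-\delta_{ij}|\le1.1\,\h\ \text{ on each }\near i,\qquad |\eta_j|\le1-0.9\,\h\ \text{ on }\far .
\]
We use the same names for $p$ and $p_j$.
\end{definition}

\begin{remark}
Under the separations considered below, Lemma~\ref{l:local} shows that these conditions imply those of \cite[Section 3.1]{gdm}, which use the Fisher--Rao distance. The parameters are $r=0.01$, $\varepsilon_0=\tilde\varepsilon_0=4\cdot10^{-5}$, $\varepsilon_2=0.03$ and $\tilde\varepsilon_2=0.55$, for every $d$.
\end{remark}

\begin{assumption}\label{a:cert}
We have $\Delta^2\ge8\ln(10^7s)$, and there is a global certificate on $\X$ with $\|p\|\le P$.
\end{assumption}

\subsection{Error bounds}
Define
\[
\Err(\mu)=\int\h\,d\mu+\|\Psi(\mu-\mu_\omega^0)\|,\qquad \rho_n=\frac{(2\pi\tau^2)^{-d/4}}{\sqrt n},\qquad \rho_{n,\alpha}=\rho_n\big(1+\sqrt{2\ln(1/\alpha)}\big).
\]
The next result follows from the usual Bregman divergence argument, as in \cite{supermix,gdm}.

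\begin{theorem}[Estimation error]\label{t:est}
Suppose that Assumption~\ref{a:cert} holds.
\begin{enumerate}
\item Every estimator with $J_W(\hat\mu)\le J_W(\mu^0_\omega)$ satisfies $\E\,\Err(\hat\mu)\le C(\rho_n^2/\kappa+\kappa P^2)$. This is of order $P\rho_n$ for $\kappa=\rho_n/P$.
\item Let $\hat\mu$ minimize $\|\mu\|_{\rm TV}$ over $\mathcal M(\X)^+$ subject to $\|y_n-\Psi\mu\|\le\rho_{n,\alpha}$. With probability at least $1-\alpha$, this program is feasible and $\Err(\hat\mu)\le5P\rho_{n,\alpha}$.
\end{enumerate}
\end{theorem}
The constrained form in part 2 needs neither $s$ nor $P$. The quantity $\Err$ controls each component.

\begin{proposition}\label{p:comp}
Suppose that $\Delta^2\ge8\ln(10^7s)$. For every $\mu\in\mathcal M(\X)^+$ and $0<r\le r_0$,
\begin{gather}
\sum_j\Big\|\int_{\near j}\psi_x\,d\mu(x)-\omega_j\psi_j\Big\|^2\le C\,\Err(\mu)^2,\label{e:comp}\\
\mu(\far(r))+\Big(\sum_j\big|\mu(\near j(r))-\omega_j\big|^2\Big)^{1/2}\le\frac{C\,\Err(\mu)}{r^2}.\label{e:mass}
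\end{gather}
\end{proposition}

\subsection{Recovery of the parameters}
Give $\X$ the metric $\|\psi_x-\psi_{x'}\|$, with closed balls $B(x,r)$. Given $\mu$ and a threshold $\theta>0$, call $\xi\in\X$ \emph{heavy} if $\mu(B(\xi,0.1))\ge\theta$. Choose a maximal family $\xi_1,\dots,\xi_{\hat s}$ of heavy points at mutual distances larger than $1/2$, and set
\[
(\hat\omega_j,\hat x_j)\in\operatorname*{arg\,min}_{\omega\ge0,\ x\in\X}\Big\|\omega\psi_x-\int_{B(\xi_j,1/2)}\psi_{x'}\,d\mu(x')\Big\|,\qquad \hat a_j=\frac{\hat\omega_j}{W(\hat x_j)} .
\]

\begin{theorem}[Weights, means and covariances]\label{t:par}
Suppose that $\Delta^2\ge8\ln(10^7s)$, $\theta\le\omega_{\min}/2$ and $\Err(\mu)\le c\theta/\sqrt d$. Then $\hat s=s$ and, after relabeling,
\[
\sd(\hat x_j,x_j)\le\frac{C\,\Err(\mu)}{\omega_j},\qquad |\hat a_j-a_j|\le\frac{C\sqrt d\,\Err(\mu)}{W(x_j)}\qquad\text{for all }j .
\]
\end{theorem}
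For the estimators of Theorem~\ref{t:est}, both bounds are of order $n^{-1/2}$. They do not depend on $\theta$, which may tend to zero slowly with $n$.

\section{Dual certificates}\label{s:cert}
\paragraph{Connection with previous works}
Let $\mathcal Q$ be the space of polynomials on $\R^d$ of degree at most $2$. If all the matrices in $\X$ are diagonal, one may instead take $\mathcal Q=\operatorname{span}\{1,z_k,z_k^2:k\le d\}$, and the proofs are unchanged. The space $V_j=\psi_j\mathcal Q$ is spanned by $\psi_j$ and the derivatives of $x\mapsto\psi_x$ at $x_j$, in the full or diagonal model. Let $\Pi_j$ be the orthogonal projection onto $V_j$, and $V=\sum_jV_j$. The vanishing-derivatives \emph{pre-certificate} of \cite{dp}, used in \cite{pkp,gdm}, is the element $\bar p\in V$ with $\Pi_j\bar p=\psi_j$ for all $j$.

Set $\ff(y)=y/\ln(ey)$. On $[1,\infty)$ this function is nondecreasing and at least $1$, and $\ff(by)\le b\,\ff(y)$ for $b\ge1$.

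\begin{theorem}[Main result: existence of certificates for arbitrary covariances]\label{t:main}
Let $d\ge1$, $s\ge2$ and $x_1,\dots,x_s\in\G$.
\begin{enumerate}
\item For each $\epsilon\in(0,1]$ there is $C_\epsilon$, depending only on $\epsilon$, such that if
\[
\Delta\ge C_\epsilon\sqrt{\ln s}\,,
\]
then global and local certificates exist on all of $\G$, with
\[
\|p\|^2\le C_\epsilon\,s^{1+\epsilon}\min\{s,\,C_\epsilon^{\,d}\},\qquad\|p_j\|^2\le2 .
\]
\item There is an absolute constant $C_0\ge8$ with the following property. If $\X$ has scale ratio $\nu\in[1,\infty]$ and
\begin{equation}\label{e:sep2}
\Delta^2>\min\big\{8\nu^2,\ C_0\,\ff(\min\{\nu,s^2\})\big\}\,\ln(10^7s),
\end{equation}
then $\bar p$ is a global certificate on $\X$ with $\|\bar p\|^2\le2s$, and local certificates exist with $\|p_j\|^2\le2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{e:gdm} gives $\Delta^2\ge16\nu^2(17.9+\ln(s-1))>16\nu^2\ln(10^7s)$. Part 2 therefore applies to every configuration covered by \cite[Theorem 5.1]{gdm}.
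\end{remark}

\subsection{Geometrical framework}
We use two known facts.
\begin{enumerate}
\item[(F1)] The function $\cv$ is a metric on positive definite matrices \cite{sra}.
\item[(F2)] If $Q$ is a polynomial of degree at most $2$ and $q\ge2$, then $\|Q\|_{L^q}\le(q-1)\|Q\|_{L^2}$ for any Gaussian probability measure \cite[Chapter 5]{janson}.
\end{enumerate}
Write $\|\cdot\|_{q,x}$ for the $L^q$ norm under the Gaussian probability density $\psi_x^2$. The Fisher--Rao distance $\mathfrak d_{\mathfrak g}$ of \cite{gdm} is the length distance induced by $x\mapsto\psi_x\in L^2$.

\begin{lemma}[Local expansion]\label{l:local}
Let $x,x_0\in\X$ with $\sd=\sd(x,x_0)\le r_0$, and let $K=K(x,x_0)$. Then $1-K\ge0.49\,\sd^2$ and
\[
\psi_x=v+H\psi_{x_0}\qquad\text{with}\qquad v\in\psi_{x_0}\mathcal Q,\quad\|H\|_{4,x_0}\le300(1-K).
\]
Moreover, the $\lambda_l$ in \eqref{e:mc} lie in $[0.97,1.03]$, and
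\[
\Big|\ln\frac{W(x)}{W(x_0)}\Big|\le\sqrt d\,\sd,\qquad 2(1-K)\le\mathfrak d_{\mathfrak g}(x,x_0)^2\le26(1-K).
\]
\end{lemma}

The semi-distance has no triangle inequality, because an elongated Gaussian can be close to two distant particles. The next lemma shows that the elongation always occurs in a small subspace that depends only on the two particles.

\begin{lemma}[Direction of elongation]\label{l:long}
Let $L>0$, $\Lambda\ge3$ and $0<\delta\le1$. Let $x'=(0,I)$ and $x''=(b,B)$ satisfy $\sd(x',x'')\ge(5+\Lambda)(1+1/\delta)\sqrt L$. Let $E$ be the span of $b$ and of the eigenvectors of $B$ with eigenvalue larger than $\Lambda^2$. If $x=(t,S)$ satisfies $\sd(x,x')^2\le L$ and $\sd(x,x'')^2\le L$, then
\[
\dim E\le1+\frac{4L}{\ln(\Lambda/2)},
\]
and $E$ contains a Euclidean unit vector $v$ with $|v|_{I+S}\le\delta$.
\end{lemma}

\subsection{Construction of the certificates}
In this subsection $T\ge10^7s$ and $\gamma=s/T$, and we assume $\Delta^2\ge8\ln T$, that is, $K(x_i,x_j)\le T^{-4}$ for $i\ne j$. The effect of $g\in L^2$ near $x_j$ is measured by the seminorm
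\[
[g]_j=\sup\big\{|\ip g{H\psi_j}|:\ \|H\|_{4,x_j}\le1\big\}.
\]

\begin{lemma}[Interpolation]\label{l:interp}
For $g\in L^2$ and $v_j\in V_j$,
\[
[g]_j\le\|g\|,\qquad[g]_j^2\le\|g\|\,\ip{|g|}{\psi_j},\qquad\|\Pi_jg\|\le3[g]_j,\qquad\sum_j\|v_j\|^2\le2\Big\|\sum_jv_j\Big\|^2 .
\]
For any $b_j\in V_j$ there is a unique $u\in V$ with $\Pi_ju=b_j$ for all $j$, and $\|u\|^2\le2\sum_j\|b_j\|^2$.
\end{lemma}

\begin{proposition}[Correction of an approximate certificate]\label{p:corr}
Local certificates with $\|p_j\|^2\le2$ exist on $\X$, and $\|\bar p-\sum_j\psi_j\|\le6\gamma$. Suppose in addition that $q=\sum_j\psi_j-g$, where $[g]_j\le1/T$ for all $j$, and that
\begin{equation}\label{e:q}
\ip q{\psi_x}\le\max\{1-\h(x),\,1/20\}+\gamma\qquad\text{for all }x\in\X .
\end{equation}
Then there is a global certificate $p$ on $\X$ with $\|p-q\|\le6\gamma$. If $g=0$, then $p=\bar p$.
\end{proposition}

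For part 1 of Theorem~\ref{t:main}, $g$ is made of translates of each $\psi_j$ in the directions given by Lemma~\ref{l:long}. They are almost orthogonal to all the particles, but they cancel the contribution of $\psi_j$ at any $x$ that is close to both $x_j$ and another particle. For part 2 we take $g=0$ and bound $\sum_jK(x,x_j)$ by the Gaussian measures of nearly disjoint slabs. Both arguments are in Appendix~\ref{a:main}.

\subsection{Optimality of the separation}
Call $p\in L^2$ \emph{admissible} on $\X$ if $\ip p{\psi_x}\le1$ on $\X$, with equality at the particles. Every global certificate is admissible, whatever its non-degeneracy constants.

\begin{theorem}[Lower bounds]\label{t:low}
There are absolute constants $c,s_0,\nu_0$ such that the following holds, with diagonal matrices in all the examples.
\begin{enumerate}
\item Let $s\ge s_0$ and $d\ge2\ln s$. There are a closed set $\X$ of scale ratio $\sqrt5$ and $s$ particles with $\Delta^2\ge c\ln s$ such that no $p$ is admissible on $\X$. For each $P<\infty$, some compact subset of $\X$ containing the particles has no admissible $p$ with $\|p\|\le P$.
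\item Let $s\ge s_0$, $d\ge2\ln s$ and $\nu\ge\nu_0$. There are a compact set $\X$ of scale ratio at most $\nu$ and $s$ particles with $\Delta^2\ge c\,\ff(\min\{\nu,s^2\})\ln s$ such that $\ip{\bar p}{\psi_x}>1.9$ for some $x\in\X$.
\item There is a sequence of configurations with $s\to\infty$ and $\Delta^2/\ln s\to\infty$ along which $\|p\|^2/s\to\infty$ for any choice of $p$ admissible on the diagonal Gaussians.
\end{enumerate}
\end{theorem}

Items 1 and 2 match the two separations of Theorem~\ref{t:main}. Item 3 shows that the bound $\|p\|^2\le Cs$ cannot be kept at separation $C_\epsilon\sqrt{\ln s}$. A dilation places all the examples in the statistical model, for any $\tau$. The proof is in Appendix~\ref{a:low}.

\section{Sparsity of the solution}\label{s:sparse}
As in \cite{dp}, a valid pre-certificate makes the exact solution sparse. The result below extends \cite[Section 6]{gdm} to full covariances and makes the range of $\kappa$ explicit.

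\begin{theorem}\label{t:sparse}
Suppose that \eqref{e:sep2} holds with $0.9\Delta$ in place of $\Delta$, and that $\X$ contains every point $x$ of the model (full or diagonal) with $\min_j\sd(x,x_j)\le r_0$. There is an absolute $c_1>0$ such that, if
\[
\|\Gamma_n\|\le c_1\kappa\qquad\text{and}\qquad0<\kappa\le c_1\omega_{\min}/s^2,
\]
then \eqref{e:P} has a unique solution. It consists of exactly $s$ atoms, one in each $\near j$.
\end{theorem}
With $\kappa=\rho_{n,\alpha}/c_1$, the conclusion holds with probability at least $1-\alpha$ as soon as $\rho_{n,\alpha}\le c_1^2\omega_{\min}/s^2$.

\section{Discussion and open problems}\label{s:disc}
\paragraph{Norm of the certificate}
At the optimal separation, our bound on $\|p\|^2$ is of order $s^{1+\epsilon}$ in fixed dimension and $s^{2+\epsilon}$ uniformly in $d$. We do not know whether $s^{1+\epsilon}$ holds uniformly.

\paragraph{Constants and small dimensions}
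The constants $C_\epsilon$ and $C_0$ are effective but large. For small $d$, the non-degeneracy parameters $r,\varepsilon_0,\varepsilon_2$ of \cite{gdm} are better than ours. The first two lower bounds need $d$ of order $\ln s$, and the thresholds in fixed dimension remain open.

\paragraph{Choice of $\tau$}
The relative noise level is $\rho_n/W(x_j)=n^{-1/2}\det(I+2\Sigma_j/\tau^2)^{1/4}$. It is exponential in $d$ when $\tau\le u_{\min}$. Our results allow $\tau^2\ge\max_j\operatorname{tr}\Sigma_j$, for which it is at most $\sqrt{e/n}$. A larger $\tau$ decreases $\sd$, however, and so makes the separation condition more demanding.

\section*{Summary of the main results}
\begin{center}
\begin{tabular}{lllll}
\toprule
&Covariances&Order of $\Delta^2$&Order of $\|p\|^2$&Lower bound on $\Delta$\\
\midrule
\cite[Thm.~5.1]{gdm}&diagonal&$\nu^2\ln(sd)+d\ln\nu$&$s$&\\
Thm.~\ref{t:main}, part 2&arbitrary&$\ff(\min\{\nu,s^2\})\ln s$&$s$&Thm.~\ref{t:low}.2, for $\bar p$\\
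Thm.~\ref{t:main}, part 1&arbitrary&$\ln s$&$s^{1+\epsilon}\min\{s,C_\epsilon^d\}$&Thm.~\ref{t:low}.1\\
\bottomrule
\end{tabular}
\end{center}

\appendix

\section{Proofs of the geometric lemmas}
\subsection{Proof of Lemma \ref{l:local}}
The bound $1-K\ge0.49\,\sd^2$ follows from $1-e^{-u}\ge u-u^2/2$. Whiten $x_0$ and rotate so that $x=(t,\operatorname{diag}(\lambda_l))$. With $\zeta_l=(\lambda_l-1)/(\lambda_l+1)$,
\[
\sd^2=\sum_l\Big(\frac{t_l^2}{1+\lambda_l}-\frac12\ln(1-\zeta_l^2)\Big)\ge\sum_l\Big(\frac{t_l^2}{1+\lambda_l}+\frac{\zeta_l^2}2\Big).
\]
Hence $|\zeta_l|\le0.0142$, so $\lambda_l\in[0.97,1.03]$ and $|\ln\lambda_l|\le2.1|\zeta_l|$. Cauchy--Schwarz gives $\frac14|\sum_l\ln\lambda_l|\le\sqrt d\,\sd$, which is the bound on $W$.

\underline{Expansion:} Under $\psi_{x_0}^2$, the coordinates $z_l$ are independent $\mathcal N(0,1/2)$. We have $\psi_x=b\,e^Q\psi_{x_0}$, where $Q\in\mathcal Q$ is the centered polynomial
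\[
Q=\sum_l\Big(\frac{1-1/\lambda_l}2\big(z_l^2-\tfrac12\big)+\frac{t_lz_l}{\lambda_l}\Big),
\]
and $b=\|e^Q\|_{2,x_0}^{-1}\le1$ by Jensen's inequality. Comparing term by term with the lower bound on $\sd^2$,
\[
\sigma^2:=\|Q\|_{2,x_0}^2=\sum_l\Big(\frac{(1-1/\lambda_l)^2}8+\frac{t_l^2}{2\lambda_l^2}\Big)\le1.05\,\sd^2\le2.15(1-K).
\]
In particular $4e\sigma\le0.112$. By (F2) and $k!\ge(k/e)^k$,
\[
\|Q^k/k!\|_{4,x_0}=\|Q\|_{4k,x_0}^k/k!\le(4e\sigma)^k .
\]
Take $v=b(1+Q)\psi_{x_0}$ and $H=b(e^Q-1-Q)$. Then $\|H\|_{4,x_0}\le(4e\sigma)^2/0.888\le300(1-K)$.

\underline{Fisher--Rao distance:} A path is at least as long as its chord, which gives the lower bound. For the upper bound, consider the unit vectors $b_ue^{uQ}\psi_{x_0}$, $0\le u\le1$, where again $b_u\le1$. This path interpolates the matrices $S^{-1}$ linearly, so it preserves diagonality and bounds on the variances. Its velocity is the projection of $Qb_ue^{uQ}\psi_{x_0}$ orthogonally to the current point. Its speed is thus at most $\|Q\|_{4,x_0}\|e^{uQ}\|_{4,x_0}\le3\sigma/0.888$, whose square is at most $26(1-K)$.\qed

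\subsection{Proof of Lemma \ref{l:long}}
By (F1), $\cv(x',x'')\le2\sqrt L$. Each eigenvalue of $B$ above $\Lambda^2$ contributes at least $\ln(\Lambda/2)$ to $\cv(x',x'')^2$, and the other terms are nonnegative. This bounds $\dim E$.

By \eqref{e:mc}, there are points $z',z''$ such that
\[
|z'|^2+|z'-t|_S^2\le L,\qquad|z''-b|_B^2+|z''-t|_S^2\le L .
\]
Let $a=z''-z'$, and let $w$ be its orthogonal projection onto $E$. Then $|a|_S\le2\sqrt L$. The component of $z''-b$ along the eigenvectors with eigenvalue at most $\Lambda^2$ has length at most $\Lambda\sqrt L$. Since $b\in E$, we get $|a-w|\le(1+\Lambda)\sqrt L$. Therefore
\[
|w|_{I+S}\le|a|_S+|a-w|\le(3+\Lambda)\sqrt L .
\]
Taking $z=z''$ in \eqref{e:mc} gives $\sm(x',x'')\le|z''|+\sqrt L$, so $\sd(x',x'')\le|z''|+3\sqrt L$. Hence
\[
|w|\ge|z''|-|z'|-|a-w|\ge\sd(x',x'')-(5+\Lambda)\sqrt L\ge(5+\Lambda)\sqrt L/\delta .
\]
The vector $v=w/|w|$ has the required property.\qed

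\section{Proofs related to interpolation}
\subsection{Proof of Lemma \ref{l:interp}}
The first bound follows from $\|H\psi_j\|\le\|H\|_{4,x_j}$. The second is H\"older's inequality for
\[
|gH|\psi_j=(|g|\psi_j)^{1/2}(g^2)^{1/4}(H^4\psi_j^2)^{1/4}.
\]
A unit vector $Q\psi_j\in V_j$ has $\|Q\|_{4,x_j}\le3$ by (F2), which gives the third. For unit vectors $Q\psi_i\in V_i$ and $Q'\psi_j\in V_j$ with $i\ne j$, H\"older's inequality gives in the same way
\[
|\ip{Q\psi_i}{Q'\psi_j}|\le K(x_i,x_j)^{1/2}\|Q\|_{4,x_i}\|Q'\|_{4,x_j}\le9T^{-2}.
\]
Thus $\|\sum_jv_j\|^2\ge(1-9sT^{-2})\sum_j\|v_j\|^2$, which gives the fourth bound and shows that the sum $V$ is direct. For $u=\sum_jv_j$,
\[
\|u\|^2=\sum_j\ip{v_j}{\Pi_ju}\le\sqrt2\,\|u\|\Big(\sum_j\|\Pi_ju\|^2\Big)^{1/2}.
\]
This proves the norm bound. It also shows that $u\mapsto(\Pi_ju)_j$ is injective, hence bijective by equality of dimensions.\qed

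\subsection{Proof of Proposition \ref{p:corr}}
We have $\|\psi_i-\psi_j\|\ge1.4$ for $i\neq j$. So the near regions are disjoint and $\h=1-K(\cdot,x_j)$ on $\near j$. Since $\gamma\le10^{-7}$, Lemma~\ref{l:local} gives
\begin{gather}
w\perp V_j,\quad[w]_j\le7\gamma\quad\Longrightarrow\quad|\ip w{\psi_x}|\le2100\gamma\,\h(x)\le0.1\,\h(x)\quad\text{on }\near j,\label{e:near}\\
\h\ge0.49\,r_0^2\ge70\gamma\quad\text{on }\far.\label{e:far}
\end{gather}
By Lemma~\ref{l:interp}, $[\psi_i]_j\le T^{-2}$ for $i\ne j$.

\underline{Local certificates:} Define $p_j\in V$ by $\Pi_ip_j=\delta_{ij}\psi_j$. Then $\|p_j\|^2\le2$. The projections of $p_j-\psi_j$ have norm at most $3T^{-2}$, so $\|p_j-\psi_j\|\le\gamma$. On $\far$ we get $|\eta_j|\le1-\h+\gamma\le1-0.9\,\h$. On $\near i$, apply \eqref{e:near} to $w=p_j-\delta_{ij}\psi_i$, for which $[w]_i\le2\gamma$. This gives $|\eta_j-\delta_{ij}(1-\h)|\le0.1\,\h$.

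\underline{Global certificate:} We have $[q-\psi_j]_j\le sT^{-2}+1/T\le2/T\le\gamma$. Define $u\in V$ by $\Pi_ju=\Pi_j(q-\psi_j)$, and let $p=q-u$. Then
\[
\|u\|\le\sqrt{2s}\cdot6/T\le6\gamma,\qquad\Pi_jp=\psi_j,\qquad[p-\psi_j]_j\le7\gamma .
\]
If $g=0$, then $p\in V$ and $p=\bar p$. So far \eqref{e:q} has not been used. We have $\eta(x_j)=1$, and \eqref{e:near} with $w=p-\psi_j$ gives $\eta\le1-0.9\,\h$ on $\near j$. On $\far$, \eqref{e:q} and \eqref{e:far} give $\eta\le\max\{1-\h,1/20\}+7\gamma\le1-0.9\,\h$.\qed

\section{Proof of Theorem \ref{t:main}}\label{a:main}
In both parts we put $\ell=\ln T$ and
\[
\mathcal J(x)=\{j:\sd(x,x_j)^2\le2\ell\}=\{j:K(x,x_j)\ge1/T\}.
\]
The indices outside $\mathcal J(x)$ contribute at most $\gamma$ to $\sum_jK(x,x_j)$. For any $g\ge0$, \eqref{e:q} therefore holds when $|\mathcal J(x)|\le1$.

\subsection{Part 1}
We prove the statement with $3\epsilon$ in place of $\epsilon$, which is enough. Take $\X=\G$ and set
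\[
\delta=\sqrt{\epsilon/72},\qquad\Lambda=2(3/\delta)^{8/\epsilon},\qquad T=s\max\{10^7,6/\delta\},\qquad R=6\sqrt\ell .
\]
For $C_\epsilon$ large enough, $\Delta\ge(5+\Lambda)(1+1/\delta)\sqrt{2\ell}$. This implies $\Delta\ge3R$ and $\Delta^2\ge8\ell$.

\underline{Choice of the directions:} Fix $i$ and whiten $x_i$ by $z\mapsto S_i^{-1/2}(z-t_i)$. For $j\ne i$, let $E_{ij}$ be the subspace of Lemma~\ref{l:long} for the pair $(x_i,x_j)$. Keep those of dimension at most $m=1+8\ell/\ln(\Lambda/2)$. Take a maximal $\delta$-separated subset of the union of their unit spheres, add the opposite vectors, and call the result $U_i$. By comparing volumes, a $\delta$-separated subset of the unit sphere of $\R^k$ has at most $(3/\delta)^k$ points. Since $(3/\delta)^m=(3/\delta)T^\epsilon$,
\[
|U_i|\le N:=\min\{T^{1+\epsilon},\,2(3/\delta)^d\}\le T^2 .
\]
In the original coordinates, define
\[
x_{i,v}=(t_i+RS_i^{1/2}v,\ S_i),\qquad G_i=\max_{v\in U_i}\psi_{x_{i,v}},\qquad g=T^\epsilon\sum_iG_i .
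\]
The maximum is pointwise, and $G_i=0$ if $U_i$ is empty.

\underline{Proof of \eqref{e:q}:} Suppose that $|\mathcal J(x)|\ge2$, and let $i\in\mathcal J(x)$. Choose another index $j\in\mathcal J(x)$, whiten $x_i$, and write $x=(t,S)$. By Lemma~\ref{l:long} with $L=2\ell$, the space $E_{ij}$ has been kept and contains a unit vector $v_0$ with $|v_0|_{I+S}\le\delta$. Some $v\in U_i$ has $|v-v_0|\le\delta$, hence $|v|_{I+S}\le2\delta$. Replacing $v$ by $-v$ if necessary, we have $t^T(I+S)^{-1}v\ge0$, so
\[
|t-Rv|^2_{I+S}\le|t|_{I+S}^2+4\delta^2R^2=|t|^2_{I+S}+2\epsilon\ell .
\]
A translation does not change $\cv$. It follows that
\[
T^\epsilon\ip{G_i}{\psi_x}\ge T^\epsilon K(x,x_{i,v})\ge K(x,x_i).
\]
This holds for every $i\in\mathcal J(x)$, so $\ip q{\psi_x}\le\gamma$.

\underline{Size of $g$:} We have $\sd(x_{i,v},x_i)^2=R^2/2$. Replacing $x_i$ by $x_{i,v}$ changes $\sm(x_i,\cdot)$, and hence $\sd(x_i,\cdot)$, by at most $R$. For $j\ne i$, both $\sd(x_{i,v},x_j)$ and $\sd(x_{i,v},x_{j,v'})$ are therefore at least $\Delta-2R\ge R$. In all these cases the kernel is at most $e^{-R^2/4}=T^{-9}$. Using $G_i\le\sum_v\psi_{x_{i,v}}$ and $G_i^2\le\sum_v\psi_{x_{i,v}}^2$, we obtain
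\[
\ip g{\psi_j}\le T^\epsilon sNT^{-9}\le T^{-5},\qquad\|g\|^2\le T^{2\epsilon}(sN+s^2N^2T^{-9})\le T^{2\epsilon}(sN+1)\le T^6 .
\]
Lemma~\ref{l:interp} gives $[g]_j^2\le T^3T^{-5}=T^{-2}$. Proposition~\ref{p:corr} now yields the certificates, with $\|p\|\le\sqrt{2s}+T^\epsilon\sqrt{sN+1}+1$. Since $T/s$ depends only on $\epsilon$, we get $\|p\|^2\le C_\epsilon s^{1+3\epsilon}\min\{s,(3/\delta)^d\}$.\qed

\subsection{Part 2}
Take $T=10^7s$ and $g=0$. Condition \eqref{e:sep2} implies $\Delta^2\ge8\ell$, and Lemma~\ref{l:interp} gives $\|\bar p\|^2\le2s$. By Proposition~\ref{p:corr}, it is enough to show that $\sum_{j\in\mathcal J(x)}K(x,x_j)\le1/20$ whenever $x=(t,S)\in\X$ and $|\mathcal J(x)|\ge2$.

\underline{Case $\Delta^2>8\nu^2\ell$:} Both $S+S_i$ and $S+S_j$ are $\preceq\nu^2(S_i+S_j)$. Hence $\sm(x_i,x_j)\le\nu(\sm(x,x_i)+\sm(x,x_j))$. By (F1) and the triangle inequality in $\R^2$, the same holds for $\sd$. Two distinct indices in $\mathcal J(x)$ would give $\Delta^2\le8\nu^2\ell$, so there is nothing to prove.

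From now on, $\Delta^2>C_0F\ell$ with $F=\ff(\min\{\nu,s^2\})$. Whiten $x$, and let $Z\sim\mathcal N(0,I)$.

\underline{Slabs:} Fix $j\in\mathcal J(x)$. Use an orthonormal basis in which $x_j=(b,\operatorname{diag}(\sigma_l^2))$. Then
\[
K(x,x_j)=\prod_lK_l,\qquad K_l=\Big(\frac{2\sigma_l}{1+\sigma_l^2}\Big)^{1/2}\exp\Big(-\frac{b_l^2}{2(1+\sigma_l^2)}\Big)\le1 .
\]
The point $z^*_l=b_l/(1+\sigma_l^2)$ attains the minimum in \eqref{e:mc}, so $|z^*|^2+|z^*-b|_{S_j}^2\le2\ell$. Call $l$ \emph{thin} if $\sigma_l\le10^{-4}$, and define the closed convex set
\[
A_j=\{z:\ |z_l-z_l^*|\le100\sqrt{\sigma_l}\ \text{ for all thin }l\}.
\]
For $0<w\le1$, symmetrizing the Gaussian integral gives $\mathbb P(|Z_l-z^*_l|\le w)\ge2w(2\pi e)^{-1/2}e^{-(z_l^*)^2/2}$. For a thin $l$ and $w=100\sqrt{\sigma_l}$, this is at least $34K_l$. Hence
\begin{equation}\label{e:slab}
\mathbb P(Z\in A_j)\ge34\,K(x,x_j)\qquad\text{if $x_j$ has a thin coordinate.}
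\end{equation}

\underline{Points of $A_j$ near the origin are close to $x_j$:} For thin $l$, put $y_l=1/\sigma_l$. The bound $\cv(x,x_j)^2\le2\ell$ gives $\sum_{\rm thin}\ln(y_l/2)\le2\ell$. Together with the scale ratio, this gives $y_l\le\min\{\nu,2T^2\}$, so $\ff(y_l)\le CF$. Since $\ln(ey)\le2\ln(y/2)$ for $y\ge10^4$,
\[
\sum_{\rm thin}y_l=\sum_{\rm thin}\ff(y_l)\ln(ey_l)\le CF\ell .
\]
If $z\in A_j$ and $|z|\le2\sqrt\ell$, then $|z-z^*|^2\le12\ell$, and
\[
|z-z^*|_{S_j}^2\le10^4\sum_{\rm thin}y_l+10^8|z-z^*|^2\le CF\ell .
\]
Thus $|z-t_j|_{S_j}^2\le C_1F\ell$ for an absolute constant $C_1$.

\underline{Near disjointness:} Take $C_0=2C_1+8$, and let $i\ne j$ belong to $\mathcal J(x)$. If $A_i\cap A_j$ contained a point with $|z|\le2\sqrt\ell$, then \eqref{e:mc} and (F1) would give $\sd(x_i,x_j)^2\le2C_1F\ell+8\ell<\Delta^2$, which is impossible. Since $A_j$ contains its own point $z^*$, of norm at most $\sqrt{2\ell}$, it follows that $A_i\ne\R^d$. So \eqref{e:slab} applies to every index of $\mathcal J(x)$. The convex set $A_i\cap A_j$ lies in a half-space at distance $2\sqrt\ell$ from the origin, so it has probability at most $e^{-2\ell}=T^{-2}$. By Bonferroni's inequality,
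\[
34\sum_{j\in\mathcal J(x)}K(x,x_j)\le\sum_{j\in\mathcal J(x)}\mathbb P(Z\in A_j)\le1+s^2T^{-2}\le1.01 .
\]
This proves the claim.\qed

\section{Proof of Theorem \ref{t:low}}\label{a:low}
In items 1 and 2 we build at most $s$ particles in a dimension $m\le2\ln s$. Tensoring all the features with one fixed Gaussian embeds the example in $\R^d$ without changing $K$. Any missing particles are added as distant translates of an existing one.

\subsection{Item 1}
We show that a separated mixture has a second decomposition with smaller weighted mass. The idea of imitating a smooth mixture by separated random centers is close to the lower bound of \cite{rv}; here an exact identity is needed.

Let $m$ be the largest integer with $N:=2^{5m+2}\le s-1$. For $s_0$ large, $m\ge6$ and $c\ln s\le m\le\ln s$. Write $\phi_{t,v}=\varphi_{t,vI_m}$, and let $\X=\{(t,vI_m):t\in\R^m,\ 1\le v\le5\}$. Draw $t_1,\dots,t_N$ independently from $\mathcal N(0,I_m)$. The particles are the $(t_j,2I_m)$ and $(0,5I_m)$.

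\underline{Choice of the centers:} Let $D=\frac1N\sum_j\phi_{t_j,1}-\phi_{0,2}$. Its Fourier transform at $\xi$ is centered, with variance at most $e^{-|\xi|^2}/N$. Fourier inversion gives $\E\|D\|_\infty\le(2\pi)^{-m/2}N^{-1/2}$. With probability at least $1/2$, we therefore have
\begin{equation}\label{e:D}
\|D\|_\infty\le(2\pi)^{-m/2}2^{-5m/2}.
\end{equation}
The squared semi-distance between two of the first $N$ particles has the law $\chi^2_m/2$. Chernoff's bound gives $\mathbb P(\chi_m^2\le\alpha m)\le(e\alpha)^{m/2}$. With $e\alpha=2^{-22}$, the probability that one of these squared semi-distances is below $\alpha m/2$ is at most $\frac12N^22^{-11m}=2^{3-m}\le1/8$. The last particle has $\cv^2=m\ln(7/(2\sqrt{10}))\ge m/10$ to each of the others. We can thus fix centers for which \eqref{e:D} holds and $\Delta^2\ge cm$.

\underline{A second decomposition:} Let $\beta=2^{-m/2}$ and $k=D+\beta\phi_{0,4}$, so that $\int k=\beta$. If $|z|^2\le8m\ln2$, then $\beta\phi_{0,4}(z)$ is at least the right-hand side of \eqref{e:D}. Otherwise $\beta\phi_{0,4}(z)/\phi_{0,2}(z)=2^{-m}e^{|z|^2/8}\ge1$. Hence $k\ge0$ everywhere. Convolving with $\phi_{0,1}$ gives
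\[
\frac1N\sum_j\phi_{t_j,2}+\beta\phi_{0,5}=\phi_{0,3}+\int\phi_{t,1}\,k(t)\,dt .
\]
An admissible $p$ satisfies $\ip p{\phi_{t,v}}\le(4\pi v)^{-m/4}$ on $\X$, with equality at the particles. Pairing the identity with $p$ yields
\[
2^{-m/4}+\beta5^{-m/4}\le3^{-m/4}+4^{-m/4}.
\]
This is false for $m\ge6$, because $(2/3)^{3/2}+(1/2)^{3/2}<1$.

Finally, exhaust $\X$ by increasing compact sets. The corresponding sets of admissible $p$ with $\|p\|\le P$ are weakly compact and decreasing, and their intersection is empty. One of them is therefore empty.\qed

\subsection{Item 2}
Set
\[
b=\frac{\min\{\nu,s^2\}}{4e}\ge1,\qquad m=\Big\lfloor\frac{2\ln(s/2)}{\ln(eb)}\Big\rfloor\ge1,\qquad N=\big\lceil2(eb)^{m/2}\big\rceil\le s .
\]
By comparing volumes, the ball of radius $b\sqrt m$ in $\R^m$ contains $N$ points $t_j$ at mutual distances at least $b\sqrt m\,N^{-1/m}\ge\sqrt{mb/(9e)}$. The particles $(t_j,I_m)$ satisfy
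\[
\Delta^2\ge\frac{mb}{18e}\ge\frac{\ff(b)\ln(s/2)}{18e}\ge c\,\ff(\min\{\nu,s^2\})\ln s .
\]
This exceeds $8\ln(10^7s)$ when $s_0$ and $\nu_0$ are large. Let $\X$ consist of the $(t,vI_m)$ with $1\le v\le b^2$ and $t$ in a large closed ball. At $x=(0,b^2I_m)$, for $j\le N$,
\[
K(x,x_j)\ge\Big(\frac{2b}{1+b^2}\Big)^{m/2}e^{-m/2}\ge(eb)^{-m/2}.
\]
Hence $\sum_jK(x,x_j)\ge2$, and Proposition~\ref{p:corr} gives $\ip{\bar p}{\psi_x}\ge2-6\gamma>1.9$.\qed

\subsection{Item 3}
Let $m\to\infty$, $a=m^{2/3}$ and $M=\lceil16ea\rceil$. The particles are the $(ak,I_m)$ with $k\in\{1,\dots,M\}^m$. Then $s=M^m$, and $\Delta^2=a^2/2$ is of larger order than $\ln s$.

In dimension one, let $f=\sum_{k=1}^M\psi_{(ak,1)}$ and $w=\psi_{(0,M^2a^2)}$. For large $m$,
\[
\|f\|^2\le M+M^2e^{-a^2/4}\le M(1+1/m),\qquad\ip wf\ge M(eMa)^{-1/2}\ge4 .
\]
So $w=\alpha f+w^\perp$ with $\alpha\ge2/M$, $w^\perp\perp f$ and $\|w^\perp\|\le1$. The function
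\[
u=\sum_{l=1}^mf^{\otimes(l-1)}\otimes w\otimes f^{\otimes(m-l)}=m\alpha f^{\otimes m}+u^\perp
\]
is a sum of $mM^{m-1}$ diagonal features. The remainder $u^\perp$ is a sum of $m$ orthogonal terms, so $\|u^\perp\|^2\le m\|f\|^{2(m-1)}\le emM^{m-1}$. An admissible $p$ has $\ip p{f^{\otimes m}}=M^m$, whence
\[
mM^{m-1}\ge\ip pu\ge2mM^{m-1}-\|p\|\,\|u^\perp\| .
\]
Therefore $\|p\|^2/s\ge m/(eM)$, which tends to infinity.\qed

\section{Proofs of Section \ref{s:est}}
\subsection{Proof of Theorem \ref{t:est}}
\underline{Noise:} The functions $\varphi_{X_i,\tau^2I/2}$ are independent, with mean $\Psi\mu_\omega^0$ and norm $\sqrt n\rho_n$. Hence $\E\,\Gamma_n=0$ and $\E\|\Gamma_n\|^2\le\rho_n^2$. Changing one observation changes $\|\Gamma_n\|$ by at most $2\rho_n/\sqrt n$. McDiarmid's bounded differences inequality then gives $\mathbb P(\|\Gamma_n\|>\rho_{n,\alpha})\le\alpha$.

\underline{Use of the certificate:} Let $w=\Psi(\hat\mu-\mu_\omega^0)$ and $D=\int\h\,d\hat\mu$. By Definition~\ref{d:cert},
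\[
0.9D\le\int(1-\eta)\,d\hat\mu=\|\hat\mu\|_{\rm TV}-\|\mu_\omega^0\|_{\rm TV}-\ip pw .
\]
In part 1, combining this with $J_W(\hat\mu)\le J_W(\mu_\omega^0)$ gives $\frac12\|w\|^2+0.9\kappa D\le\ip{\Gamma_n-\kappa p}w$. Hence
\begin{equation}\label{e:det}
\Err(\hat\mu)\le2\|\Gamma_n-\kappa p\|+\|\Gamma_n-\kappa p\|^2/\kappa .
\end{equation}
We conclude with $\E\|\Gamma_n-\kappa p\|^2\le\rho_n^2+\kappa^2P^2$ and $P\ge1$. In part 2, the target is feasible when $\|\Gamma_n\|\le\rho_{n,\alpha}$, and a minimizer exists by weak* compactness. Then $\|\hat\mu\|_{\rm TV}\le\|\mu_\omega^0\|_{\rm TV}$ and $\|w\|\le2\rho_{n,\alpha}$, so $0.9D\le2P\rho_{n,\alpha}$.\qed

\subsection{Proof of Proposition \ref{p:comp}}
Write $\Err=\Err(\mu)$. On $\far(r)$ we have $\h\ge0.49r^2$, so $\mu(\far(r))\le3\Err/r^2$. Let $w_j=\int_{\near j}\psi_x\,d\mu-\omega_j\psi_j$. By Lemma~\ref{l:local}, $\sum_j\|w_j-\Pi_jw_j\|\le300\,\Err$. Also $\|\sum_jw_j\|\le\Err+\mu(\far)$. Hence $\|\sum_j\Pi_jw_j\|\le C\Err$, and Lemma~\ref{l:interp} gives $\sum_j\|\Pi_jw_j\|^2\le C\Err^2$. This proves \eqref{e:comp}. The bound \eqref{e:mass} follows from
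\[
\mu(\near j(r))-\omega_j=\ip{w_j}{\psi_j}+\int_{\near j}\h\,d\mu-\mu\big(\near j\cap\far(r)\big)
\]
and the disjointness of the near regions.\qed

\subsection{Proof of Theorem \ref{t:par}}
For $c$ small, \eqref{e:mass} gives $\mu(\far)<\theta\le\mu(\near j)$. So each $x_j$ is heavy, and each heavy point is within $0.11$ of a particle. The particles are at mutual distances at least $1.4$. The maximal family therefore has exactly one point $\xi_j$ within $0.11$ of each $x_j$, and no other point.

The ball $B(\xi_j,1/2)$ contains $\near j$ and meets no other near region. By Proposition~\ref{p:comp}, the integral over this ball is within $C\Err$ of $\omega_j\psi_j$. By minimality, $\|\hat\omega_j\psi_{\hat x_j}-\omega_j\psi_j\|\le C\Err$. The features have norm one, so
\[
|\hat\omega_j-\omega_j|\le C\Err,\qquad\omega_j\|\psi_{\hat x_j}-\psi_j\|\le C\Err .
\]
For $c$ small, this gives $\sd(\hat x_j,x_j)\le C\Err/\omega_j\le r_0/\sqrt d$. Lemma~\ref{l:local} then yields $|W(x_j)/W(\hat x_j)-1|\le C\sqrt d\,\Err/\omega_j$. Since $\hat\omega_j\le2\omega_j$, the bound on $\hat a_j$ follows.\qed

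\section{Proof of Theorem \ref{t:sparse}}
We solve the problem over measures with one atom per near region, and then check global optimality. Let $T=10^7s$.

\underline{A candidate:} Let $\mu'=\sum_j\omega_j'\delta_{x_j'}$ minimize $J_W$ over $\omega_j'\ge0$ and $x_j'\in\near j$. Put $\sd_j=\sd(x_j',x_j)$. Since $J_W(\mu')\le J_W(\mu_\omega^0)$, \eqref{e:det} with $\|\bar p\|^2\le2s$ gives $\Err(\mu')\le Cs\kappa$. By \eqref{e:comp},
\[
\sum_j\big(|\omega_j'-\omega_j|^2+\omega_j^2\sd_j^2\big)\le Cs^2\kappa^2 .
\]
For $c_1$ small, we get $\omega_j'>0$ and $\sd_j<r_0$, so the minimizer is interior.

\underline{Its separation:} By Lemma~\ref{l:local}, $S_j'\preceq1.03\,S_j$, and hence $|t_j'-t_j|_{S_j}\le\sqrt{2.03}\,r_0$. Thus $\sm(x_i',x_j')\ge0.98\,\sm(x_i,x_j)-0.03$. By (F1), $\cv(x_i',x_j')\ge\cv(x_i,x_j)-0.02$. The points $x_j'$ therefore have separation at least $0.98\Delta-0.05\ge0.9\Delta$, and part 2 of Theorem~\ref{t:main} applies to them. We mark the associated objects with a prime.

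\underline{Optimality:} Let $q=(y_n-\Psi\mu')/\kappa$. Stationarity in $\omega_j'$ and $x_j'$ means that $\Pi_j'q=\psi_{x_j'}$. Hence $q=\bar p'+w$ with $w\perp V'$. By Lemma~\ref{l:local}, $\psi_j$ is within $150\,\sd_j^2$ of $V_j'$. So, for $c_1$ small,
\[
\|w\|\le\frac1\kappa\Big(\|\Gamma_n\|+150\sum_j\omega_j\sd_j^2\Big)\le c_1+\frac{Cs^2\kappa}{\omega_{\min}}\le\gamma .
\]
By \eqref{e:near} and \eqref{e:far}, $|\ip w{\psi_x}|\le0.1\,\h'(x)$. Thus $\ip q{\psi_x}\le1-0.8\,\h'(x)$ on $\X$. For every $\mu\in\mathcal M(\X)^+$,
\[
J_W(\mu)-J_W(\mu')=\tfrac12\|\Psi(\mu-\mu')\|^2+\kappa\int\big(1-\ip q{\psi_x}\big)\,d\mu(x)\ge0 .
\]
Equality forces $\mu$ to be supported on the $x_j'$ and $\Psi\mu=\Psi\mu'$. The $\psi_{x_j'}$ are linearly independent by Lemma~\ref{l:interp}, so $\mu=\mu'$.\qed

\end{document}
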